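# Selecting the best system under Dirichlet-type priors with unbounded support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Juneja showed that when populations have unbounded support, even with light tails, $O(\log(1/\delta))$ samples cannot hold the probability of false selection below $\delta$ on every instance. We determine what remains of this obstruction on average. The populations are drawn independently from a prior, and the prior-averaged probability of missing the largest mean by more than a fixed $\epsilon$ must be at most $\delta$. Let the base distribution $G$ of the prior have finite moments of all orders and support unbounded on the right. For Dirichlet, Pitman–Yor and related priors we find the least expected sample size as $\delta\to0$, up to replacing $\delta$ by $\delta^{1+o(1)}$. It is governed by $\sup_x x\log(G[x,\infty)/\delta)$ and its left-tail analogue. It is asymptotic to an identified constant times $\log^{3/2}(1/\delta)$ for Gaussian $G$, and times $\log^2(1/\delta)$ for exponential $G$. The matching upper bound holds for every prior with base $G$. With a deterministic budget, these two orders rise to $\log^2(1/\delta)$ and $\log^3(1/\delta)$.

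## 1 Introduction

Suppose that $d\ge2$ populations with unknown means $\mu_1,\dots,\mu_d$ can be sampled repeatedly, and that we must name one, $J$, whose mean is within $\epsilon>0$ of the largest. Call the event $\mu_J<\max_i\mu_i-\epsilon$ a false selection, $FS$.

Glynn and Juneja (2015) asked whether $O(\log(1/\delta))$ samples can hold its probability below $\delta$. For light-tailed populations with unbounded support, their answer is no. A guarantee on every instance forces an infinite expected sample size. Even a guarantee that holds only as $\delta\to0$ forces growth faster than $\log(1/\delta)$. Their proof moves a little probability far into the tail of one population.

One may object that such alternatives are contrived. Bayesian selection procedures treat the populations as random and bound an averaged probability of false selection, so they may ignore improbable instances. We show that under Dirichlet-type priors this makes the cost finite but leaves it superlogarithmic, and we compute it.

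Throughout, $d$ and $\epsilon$ are fixed, $\delta\to0$, and $L=\log(1/\delta)$.

### 1.1 Brief literature review

#### 1.1.1 Simulation and Bayesian statistics

Bayesian guarantees are common in ranking and selection, usually for Gaussian populations; see Branke, Chick and Schmidt (2007) and Eckman and Henderson (2022). Among the standard priors for an unknown distribution are the Dirichlet process of Ferguson (1973) and its extension by Pitman and Yor (1997). Doss and Sellke (1982) describe the tails of a typical draw from a Dirichlet process. Ganesh and O'Connell (2000) prove a large deviations principle for Dirichlet posteriors on compact spaces, with speed linear in the sample size. The effect studied here requires unbounded support and occurs at a slower speed.

#### 1.1.2 Stochastic multi-armed bandits

The negative result of Glynn and Juneja is related to that of Bahadur and Savage (1956). Agrawal, Juneja and Glynn (2020) avoid it by assuming a known moment bound, and find the optimal multiple of $L$. Degenne and Serré (2026) identify this multiple for general dominated models. Kagrecha, Nair and Jagannathan (2022) prove a fixed-budget impossibility result for regularly varying arms. All these guarantees are per instance.

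Prior-averaged guarantees are studied by Jang, Komiyama and Yamazaki (2024) for Gaussian arms, and in arXiv:2612.24843 for arms parametrized by a mean in a compact interval. Any excess over order $L$ there comes from near ties, which our tolerance $\epsilon$ makes harmless. We know of no earlier sample complexity result for this guarantee under nonparametric priors with unbounded support.

### 1.2 Observations

The following heuristic suggests the answer. Let $G$ be the prior mean of a population's distribution. Set $\Lambda_\pm(0)=0$ and, for $x>0$,
$$\Lambda_+(x)=-\log G[x,\infty),\qquad \Lambda_-(x)=-\log G(-\infty,-x].$$

An atom of weight $D/x$ beyond a distant point $x$ raises a mean by about $D$ or more. A Dirichlet prior produces such an atom with probability about $e^{-\Lambda_+(x)}$, and $n$ samples miss it with probability about $e^{-nD/x}$. The product is at most $\delta$ for all $x$ exactly when $nD\ge m_+(L)$, where
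$$m_\pm(\ell)=\sup_{x\ge0}\,x\,(\ell-\Lambda_\pm(x)),\qquad m=m_++m_-.$$

Let $i^*$ be a best population. Put $\Delta_i=\mu_{i^*}-\mu_i$ and $\Delta=\min_{i\ne i^*}\Delta_i$. Each rejected population must be checked for a hidden atom on the right, and the selected one for a hidden atom on the left. This suggests a cost of $T(L)$, where
$$T(\ell)=\sum_{i\ne i^*}\frac{m_+(\ell)}{\Delta_i+\epsilon}+\frac{m_-(\ell)}{\Delta+\epsilon}.$$
Under a prior, $T(\ell)$ is a random variable.

### 1.3 Our contributions

Among policies whose averaged probability of false selection is at most $\delta$, let $V(\delta)$ be the infimum of the expected sample size and $n(\delta)$ the least deterministic budget. Assume that $G$ has finite moments of all orders and support unbounded on the right.

**The negative result.** For Dirichlet, Pitman–Yor and other *dense* priors (Definition 2), Theorem 1 gives $V(\delta)\ge\mathbb E\,T((1-o(1))L)$. In particular, $V(\delta)/L\to\infty$.

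**The positive result.** Theorem 3 gives a matching algorithm with at most three stages. It uses the prior only through $G$ and is valid for every prior with that base. Thus, for dense priors,
$$V(\delta)=\mathbb E\,T\big((1+o(1))L\big).\tag{1}$$
The rest of the prior enters only through the law of the gaps. Population variances do not appear.

**The cost of a deterministic budget.** For dense priors, Theorem 2 places $n(\delta)$ between constant multiples of $m_+(L/3)^2/L$ and $m(2L)^2/L$.

In the examples below $m$ is regularly varying, so (1) becomes $V(\delta)\sim\mathbb E\,T(L)$.

| Base $G$ | $m_+(L)$ is asymptotic to | $m_-$ | Order of $n(\delta)$ |
|---|---|---|---|
| $N(0,s^2)$ | $s(2L/3)^{3/2}$ | $m_+$ | $L^2$ |
| Exponential, mean $s$ | $sL^2/4$ | $0$ | $L^3$ |
| Poisson | $L^2/(4\log L)$ | $0$ | $L^3/\log^2L$ |
| Weibull, $\Lambda_+(x)=x^\beta$ | $\beta\,(L/(1+\beta))^{1+1/\beta}$ | $0$ | $L^{1+2/\beta}$ |

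For example, two populations drawn from a Dirichlet process with standard Gaussian base require
$$V(\delta)\sim 2\Big(\tfrac23\log\tfrac1\delta\Big)^{3/2}\,\mathbb E\frac1{|\mu_1-\mu_2|+\epsilon}.$$
Proposition 2 shows that (1) can fail when $G$ has a polynomial tail.

We take three devices from Glynn and Juneja: perturbing a far tail, capping samples, and measuring a tail by the cap needed for a given bias. The point-mass form of the perturbation appears in Agrawal, Juneja and Glynn (2020).

### 1.4 Roadmap

Section 2 proves the lower bound. Section 3 treats deterministic budgets, and Section 4 gives the sequential algorithm. Section 5 concludes. Proofs omitted from the text are in the appendix.

## 2 The negative result

Let $P_1,\dots,P_d$ be independent random distributions on $\mathbb R$ with common law $\Pi$, the prior. Its base is $G(\cdot)=\mathbb E\,P_1(\cdot)$. Given the instance $\nu=(P_1,\dots,P_d)$, all samples are independent, and those from population $i$ have law $F_i=P_i*Q$ and mean $\mu_i$.

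Here $Q$ is a fixed noise distribution with mean zero. The introduction described the case of no noise. Gaussian $Q$ gives location mixtures with smooth densities. The following assumption is in force except in Section 4.3.

**Assumption 1.** $G$ and $Q$ have finite moments of all orders, and the support of $G$ is unbounded on the right.

If $G$ and $Q$ are light-tailed, then so is each $F_i$, almost surely.

A policy chooses populations sequentially and may randomize. It stops after an almost surely finite number $\tau$ of samples, of which $N_i$ come from population $i$, and announces $J$. We write $\mathbb P_\nu$ for probability given the instance. The symbols $\mathbb P$ and $\mathbb E$ also average over the prior.

**Definition 1.** A policy is $\mathcal B(\epsilon,\delta)$ if $\mathbb P(FS)\le\delta$.

This includes every rule that stops only when the posterior probability of false selection is at most $\delta$.

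The next definition is a Bayesian counterpart of the KL right denseness of Glynn and Juneja. Let $\langle y\rangle$ be the unit mass at $y$.

**Definition 2.** The prior is *dense* if there are $\kappa\ge0$ and a measurable function $\rho$ with values in $(0,1]$ such that, for all measurable $\varphi\ge0$,
$$\mathbb E\,\varphi(P_1)\ge\mathbb E\Big[\rho(P_1)\int_0^{1/2}\!\!\int\varphi\big((1-w)P_1+w\langle y\rangle\big)\,G(dy)\,w^\kappa\,dw\Big].\tag{2}$$

**Lemma 1.** *The following priors with base $G$ are dense:*

1. *Pitman–Yor processes with discount $\sigma\in[0,1)$ and concentration $\theta>-\sigma$. The case $\sigma=0$ is the Dirichlet process.*
2. *Finite mixtures with iid atoms from $G$ and Dirichlet$(\theta,\dots,\theta)$ weights, $\theta>0$, where each number $k\ge1$ of atoms has probability $p_k>0$.*

### 2.1 Lower bounds

**Lemma 2.** *The following hold for each choice of sign.*

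1. *For $t\in[0,1]$, $m_\pm(t\ell)\le t\,m_\pm(\ell)$.*
2. *If $r>0$, $t\in[0,1]$ and $hr\ge t\,m_\pm(\ell)$, then $h+\Lambda_\pm(r)\ge t\ell$.*
3. *If the support of $G$ is bounded on the corresponding side, then $m_\pm(\ell)=O(\ell)$. Otherwise, for large $\ell$ the supremum is attained at some $x_\ell\ge m_\pm(\ell)/\ell$, and $m_\pm(\ell)/\ell\to\infty$ while $\log x_\ell=o(\ell)$.*

We also have
$$\frac{m(\ell)}{\Delta+\epsilon}\le T(\ell)\le\frac{d\,m(\ell)}\epsilon,\qquad \mathbb E\,T(\ell)\ge\frac{m(\ell)}{\epsilon+d\int|y|\,G(dy)}.\tag{3}$$
The last bound uses Jensen's inequality and $\Delta\le\sum_i|\mu_i|$. By (3), events of vanishing probability contribute a vanishing fraction of $\mathbb E\,T(\ell)$.

**Theorem 1.** *Let the prior be dense, let Assumption 1 hold, and fix $\eta\in(0,1)$. Uniformly over $\mathcal B(\epsilon,\delta)$ policies,*
$$\mathbb P\big(\tau\ge T((1-\eta)L)\big)\to1.$$
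*Moreover, $V(\delta)\ge\mathbb E\,T((1-\eta)L)$ for all sufficiently small $\delta$.*

**Proof.** Put $\ell=(1-\eta/2)L$, and choose $\gamma>0$ with $(1+3\gamma)(1-\eta)<1-\eta/2$. Let $x$ attain $m_+(\ell)$. Then $x\to\infty$, $\log x=o(L)$ and
$$G[x,\infty)\,e^{-m_+(\ell)/x}=e^{-\ell}.\tag{4}$$

Fix $i$ and $K\ge1$. Let $S$ be the set of instances with $\max_j|\mu_j|\le K$ and $\rho(P_i)\ge1/K$. For an instance $\nu$, put
$$D=\Delta_i+\epsilon,\qquad n=\frac{m_+(\ell)}{(1+3\gamma)D},\qquad A_i=\{J\ne i,\ N_i\le n\}.$$
On $S$ we have $\epsilon\le D\le2K+\epsilon$.

Given $\nu\in S$, form $\tilde\nu$ by replacing $P_i$ with $(1-w)P_i+w\langle y\rangle$, where
$$y\ge x,\qquad (1+\gamma)D/x\le w\le(1+2\gamma)D/x.\tag{5}$$
For small $\delta$, uniformly over $S$ and (5), we have $w<1/2$ and $-\log(1-w)\le(1+3\gamma)D/x$. Also, the mean of population $i$ rises by
$$w(y-\mu_i)\ge(1+\gamma)D(1-K/x)>D.$$
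So under $\tilde\nu$ population $i$ leads all others by more than $\epsilon$.

Couple the two instances by independently replacing each sample of population $i$, with probability $w$, by a draw from $\langle y\rangle*Q$. If none of the first $\lfloor n\rfloor$ samples is replaced and $A_i$ occurs under $\nu$, the two runs agree. Therefore
$$\mathbb P_{\tilde\nu}(FS)\ge(1-w)^n\,\mathbb P_\nu(A_i)\ge e^{-m_+(\ell)/x}\,\mathbb P_\nu(A_i).$$

Apply (2) in coordinate $i$, with $\varphi$ the conditional probability of false selection, and keep only $\nu\in S$ and the range (5). By (4),
$$\delta\ge K^{-1}\gamma\,(\epsilon/x)^{\kappa+1}e^{-\ell}\,\mathbb P(A_i,\ \nu\in S).$$
Thus $\mathbb P(A_i,\ \nu\in S)\le\delta^{\eta/2-o(1)}$. Since $K$ is arbitrary, $\mathbb P(A_i)\to0$.

If $G$ is also unbounded on the left, repeat the argument with $m_-$ and its maximizer $x$, with $y\le-x$ and $D=\Delta+\epsilon$. Lowering $\mu_i$ by more than $D$ puts it below $\max_{j\ne i}\mu_j-\epsilon$, so $J=i$ becomes a false selection. We obtain
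$$\mathbb P\Big(J=i,\ N_i\le\frac{m_-(\ell)}{(1+3\gamma)(\Delta+\epsilon)}\Big)\to0.$$
If $G$ is bounded on the left, then $m_-=o(m)$. By (3), the last term of $T(\ell)$ is then a uniformly vanishing fraction of $T(\ell)$.

For every value of $J$,
$$\sum_{i\ne J}(\Delta_i+\epsilon)^{-1}\ge\sum_{i\ne i^*}(\Delta_i+\epsilon)^{-1}.$$
Summing the bounds on the $N_i$ therefore gives $\tau\ge(1-o(1))T(\ell)/(1+3\gamma)$ with probability tending to one. By (3), the same inequality holds between expectations. Lemma 2(1) and the choice of $\gamma$ give both claims. $\square$

**Remark 1.** Glynn and Juneja count errors only on instances with $\Delta>\epsilon$. For $d=2$ this agrees with our convention. For larger $d$, the right-tail argument above uses only such instances. So Theorem 1 also holds under their convention when $m_-=o(m_+)$, and in particular when $G$ is supported on $[0,\infty)$.

**Remark 2.** We have $m_+(\ell)\le\ell\,\sup\{x:\Lambda_+(x)\le\ell\}$. For suitable $G$ on the positive integers, this supremum grows as slowly as we please. By Theorem 3 below, the conclusion $V(\delta)/L\to\infty$ therefore cannot be strengthened without reference to $G$.

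## 3 Positive results: the non-adaptive algorithm

In this section and the next, fix $a>1$, $\xi\in(0,\epsilon/8)$, and $\lambda\in(0,1)$ with $a\lambda^2>1$. Put
$$\ell=aL,\qquad B=m(\ell)/\ell,$$
so that $B\to\infty$. To *cap* a sample $X$ at $u$ is to replace it by $\max(-u,\min(X,u))$.

### 3.1 The threshold of a random population

Let $r_i^\pm$ be the least $r\ge0$ with $\int(\pm y-r)_+\,P_i(dy)\le\xi/2$. Once $u$ is so large that $\int(|z|-u)_+\,Q(dz)\le\xi/2$, subadditivity of the positive part gives
$$\int(\pm x-u-r_i^\pm)_+\,F_i(dx)\le\xi.\tag{6}$$
The policy does not know these thresholds. Their tails, however, are controlled by $G$ under any prior.

**Lemma 3.** *For every prior with base $G$,*
$$\mathbb E\exp\big(\lambda\Lambda_\pm(r_i^\pm)\big)\le1+\frac2\xi\int_0^\infty e^{-(1-\lambda)\Lambda_\pm(x)}\,dx<\infty.$$

### 3.2 The least deterministic budget

Put $b=B/(1-\lambda)$. The non-adaptive algorithm draws $\lceil8b^2\ell/\xi^2\rceil$ samples from each population, caps them at $2b$, and selects the largest average. This is the capping algorithm of Glynn and Juneja with a two-sided cap that grows as $\delta$ falls.

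**Proposition 1.** *Under Assumption 1, this algorithm has $\mathbb P(FS)=o(\delta)$, uniformly over priors with base $G$.*

**Proof.** The definition of $m_\pm$ gives $\Lambda_\pm(b)\ge\ell-m_\pm(\ell)/b\ge\lambda\ell$. By Lemma 3 and Markov's inequality,
$$\mathbb P(r_i^\pm>b)=O(e^{-\lambda^2\ell})=o(\delta).$$
If all thresholds are at most $b$, then (6) with $u=b$ shows that capping changes each mean by at most $\xi$. By Hoeffding's inequality, each average is within $\xi$ of its conditional mean except with probability $2e^{-\ell}=o(\delta)$. Outside these events, the selected mean is within $4\xi<\epsilon$ of the best. $\square$

The square of the cap in this budget cannot be removed, even by adaptive allocation.

**Theorem 2.** *Let the prior be dense and let Assumption 1 hold. There are constants $c,C>0$ such that, for all sufficiently small $\delta$,*
$$c\,\frac{m_+(L/3)^2}L\le n(\delta)\le C\,\frac{m(2L)^2}L.$$
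*The lower bound applies to all adaptive $\mathcal B(\epsilon,\delta)$ policies whose sample size never exceeds the budget.*

## 4 Sequential algorithm

The instances behind Theorem 2 are rare and produce many large observations. A sequential algorithm can recognize them and pay the full budget only then.

### 4.1 The algorithm

Put $u=B^{1/4}$. Each stage uses fresh samples.

1. Draw $\lceil B^{3/4}\ell\rceil$ samples from each population and cap them at $u$. Let $\hat\mu_i$ be the averages and $I$ an index of the largest. For $i\ne I$, put $D_i=\hat\mu_I-\hat\mu_i+\epsilon-4\xi$.
2. Draw $n_i=\lceil m_+(\ell)/D_i\rceil$ samples from each $i\ne I$, and $n_I=\lceil m_-(\ell)/\min_{i\ne I}D_i\rceil$ samples from $I$. Let $Z$ count the samples of this stage that exceed $u$ in absolute value. If $Z\le\ell/B$, stop and select $I$.
3. Otherwise, run the non-adaptive algorithm and return its selection.

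**Theorem 3.** *Let Assumption 1 hold and fix $\eta>0$. Take $a=1+\eta/2$, and take $\xi$ so small that $a/(1-8\xi/\epsilon)<1+\eta$. There is $\delta_0>0$, depending on the prior only through $G$, such that for $\delta<\delta_0$ the algorithm is $\mathcal B(\epsilon,\delta)$ and*
$$\mathbb E\,\tau\le\mathbb E\,T((1+\eta)L).$$
*Also, $\mathbb P(\tau\le T((1+\eta)L))\to1$. The prior need not be dense.*

**Proof of the error guarantee.** Let $\mu_i^u$ be the mean of a sample from $F_i$ capped at $u$, and let $W_i=F_i\{|x|>u\}$. Let $E$ be the event that $|\hat\mu_i-\mu_i^u|\le\xi$ for all $i$. Hoeffding's inequality gives
$$\mathbb P(E^c)\le2d\exp(-B^{1/4}\ell\xi^2/2)=o(\delta).$$
Errors in stage 3 have probability $o(\delta)$ by Proposition 1. It remains to bound the probability that $E$ occurs and the algorithm stops in stage 2 with a false selection.

Since $(x-u)_+\le(x-u-r)_++r\mathbf 1\{x>u\}$, inequality (6) gives
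$$\mu_i^u-\xi-r_i^-W_i\le\mu_i\le\mu_i^u+\xi+r_i^+W_i.$$
Suppose that $E$ holds and $\mu_i>\mu_I+\epsilon$ for some $i$. Then $r_i^+W_i+r_I^-W_I>D_i$. Hence the numbers
$$t_+=\min(1,\,r_i^+W_i/D_i),\qquad t_-=\min(1,\,r_I^-W_I/D_i)$$
satisfy $t_++t_-\ge1$. The sample sizes in stage 2 ensure that
$$n_iW_i\,r_i^+\ge t_+m_+(\ell),\qquad n_IW_I\,r_I^-\ge t_-m_-(\ell).$$
Apply Lemma 2(2) to each inequality. If a threshold is zero, the corresponding $t$ is zero and the conclusion holds trivially. Adding the results gives
$$n_iW_i+n_IW_I\ge\ell-\Lambda_+(r_i^+)-\Lambda_-(r_I^-).\tag{7}$$

Given the instance and stage 1, $Z$ is a sum of independent binomial variables. Markov's inequality for $(1-\lambda)^Z$ bounds the conditional probability of $Z\le\ell/B$ by
$$(1-\lambda)^{-\ell/B}\exp\Big(-\lambda\sum_jn_jW_j\Big).$$
Insert (7) and sum over the possible pairs $(i,I)$. The remaining error probability is at most
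$$(1-\lambda)^{-\ell/B}\,e^{-\lambda\ell}\sum_{i\ne j}\mathbb E\exp\big(\lambda\Lambda_+(r_i^+)+\lambda\Lambda_-(r_j^-)\big).$$
The sum is bounded, by independence and Lemma 3. As $\ell/B=o(L)$ and $a\lambda>1$, the whole expression is $o(\delta)$. $\square$

### 4.2 Expected number of samples

**Proof of the sample size bounds.** Stage 1 uses $o(B\ell)=o(m(\ell))$ samples. Since $D_i\ge\epsilon/2$, stage 2 never uses more than $O(m(\ell))$.

Let $X$ have law $G*Q$, which has finite moments of all orders. Then $\mathbb E\,W_i=\mathbb P(|X|>u)$, so $\mathbb E\,Z=O(B\ell)\,\mathbb P(|X|>u)$. By Markov's inequality, stage 3 is reached with probability
$$O\big(B^2\,\mathbb P(|X|>B^{1/4})\big)=o(1/B).$$
It uses $O(B^2\ell)$ samples, so its expected cost is $o(m(\ell))$.

Next, $\mathbb E|\mu_i-\mu_i^u|\le\mathbb E(|X|-u)_+\to0$. So with probability tending to one, $|\hat\mu_i-\mu_i|\le2\xi$ for all $i$. The ordered estimates are then within $2\xi$ of the ordered means, and the ordered gaps are estimated to within $4\xi$. On this event, stage 2 uses at most
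$$d+\frac{T(\ell)}{1-8\xi/\epsilon}$$
samples. The complementary event adds $o(m(\ell))$ to the expected cost.

By (3), terms of order $o(m(\ell))$ are negligible compared with $T(\ell)$, both in probability and in expectation. Lemma 2(1) gives $T(\ell)\le\frac a{1+\eta}T((1+\eta)L)$, and the choice of $\xi$ proves both bounds. Every estimate depended on the prior only through $G$. $\square$

**Remark 3.** Formula (1) is unchanged if the *posterior* probability of false selection must be at most $\delta$ on stopping. The lower bound still applies.

For the upper bound, run the algorithm afresh at levels $\delta^{1+j\eta}$, $j=1,2,\dots$, until its selection meets the posterior requirement. By Markov's inequality, round $j$ fails with probability at most $\delta^{j\eta}$. Lemma 2(3) gives $m(\ell)=e^{o(\ell)}$, so for small $\delta$ round $j+1$ uses at most $\delta^{-j\eta/2}$ samples, for all $j\ge1$. The rounds after the first thus have total expected cost $o(1)$.

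### 4.3 Polynomial tails

The moment condition in Assumption 1 cannot be dropped. For a Pareto base with index $\alpha$, $m(L)$ has order $\delta^{-1/\alpha}$, but the true cost also depends on the discount.

**Proposition 2.** *Suppose there is no noise and $G[x,\infty)=x^{-\alpha}$ for $x\ge1$, where $\alpha>4$. Under a Pitman–Yor prior with discount $\sigma\in[0,1)$ and concentration $\theta>-\sigma$,*
$$V(\delta)=\Theta\big(\delta^{-1/(\alpha-\sigma)}\big).$$

## 5 Conclusions

Under Assumption 1, the hidden tails found by Glynn and Juneja determine the leading cost of selection for Dirichlet and other dense priors. The cost is finite and superlogarithmic, and is given by (1). Their perturbation is therefore relevant to average-case guarantees as well as worst-case ones. In the tabulated examples, their non-adaptive capping method has the optimal order among deterministic budgets, while sequential stopping saves an unbounded factor.

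Our results are asymptotic in $\delta$, and we have not determined the leading constants in Theorem 2 or Proposition 2.

## 6 Appendix: Proofs

We use the following facts about a Pitman–Yor process $P=\sum_kw_k\langle Y_k\rangle$ with parameters $(\sigma,\theta)$. Its atoms are iid from $G$ and independent of the weights.

- Pick an atom with probability equal to its weight, and write $P=W\langle Y\rangle+(1-W)P'$. Then $W$, $Y$ and $P'$ are independent, $W$ is Beta$(1-\sigma,\theta+\sigma)$, $Y$ has law $G$, and $P'$ is Pitman–Yor with parameters $(\sigma,\theta+\sigma)$. See Perman, Pitman and Yor (1992), Sethuraman (1994) and Pitman and Yor (1997).
- For fixed $\sigma\in(0,1)$, the laws of the ranked weights for different $\theta>-\sigma$ are mutually absolutely continuous (Pitman and Yor 1997, Proposition 14).

Hence the law $\Pi'$ of $P'$ has a positive density with respect to the law $\Pi$ of $P$. For $\sigma=0$ the two laws coincide.

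**Proof of Lemma 1.** In the first case, the density of $W$ is at least some $c>0$ on $(0,1/2)$. So (2) holds with $\kappa=0$ and $\rho=\min(1,c\,d\Pi'/d\Pi)$.

In the second case, let $\Pi_k$ be the prior given $k$ atoms. Given $k+1$ atoms, the first weight is Beta$(\theta,k\theta)$, whose density on $(0,1/2)$ is at least $c_kw^\theta$ for some $c_k\in(0,1]$. This weight, its atom and the normalized remainder are independent, and the remainder has law $\Pi_k$. The measure $\Pi''=\sum_kp_{k+1}c_k\Pi_k$ is equivalent to $\Pi$. Take $\kappa=\theta$ and $\rho=\min(1,d\Pi''/d\Pi)$. $\square$

**Proof of Lemma 2.** We drop the sign. Since $\Lambda\ge0$, we have $x(t\ell-\Lambda(x))\le tx(\ell-\Lambda(x))$, which gives part 1. Part 2 follows from
$$r(t\ell-\Lambda(r))\le m(t\ell)\le t\,m(\ell)\le hr.$$

For part 3, bounded support makes $\Lambda$ infinite beyond some point, so $m(\ell)=O(\ell)$. Otherwise $\liminf_\ell m(\ell)/\ell\ge x$ for every $x$. The function $x(\ell-\Lambda(x))$ is upper semicontinuous, at most $x\ell$, and negative for large $x$. So a maximizer exists, with $x_\ell\ge m(\ell)/\ell$ and $\Lambda(x_\ell)\le\ell$. Finiteness of all moments gives $\Lambda(x)/\log x\to\infty$, whence $\log x_\ell=o(\ell)$. $\square$

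**Proof of Lemma 3.** Consider the right tail and write $r=r_i^+$. If $r>0$, continuity gives $\int_r^\infty P_i[x,\infty)\,dx=\xi/2$. As $\Lambda_+$ is non-decreasing,
$$\frac\xi2\,e^{\lambda\Lambda_+(r)}\le\int_0^\infty e^{\lambda\Lambda_+(x)}\,P_i[x,\infty)\,dx,$$
with the convention $\infty\cdot0=0$. Take expectations, using $\mathbb E\,P_i[x,\infty)=e^{-\Lambda_+(x)}$. The event $r=0$ contributes at most $1$. The resulting integral is finite because $G$ has all moments. The left tail is treated in the same way. $\square$

**Proof of Theorem 2.** The upper bound is Proposition 1 with $a=2$.

For the lower bound we use a standard two-point inequality (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1). Suppose two instances differ in one population, whose two laws have Kullback–Leibler divergence at most $h$. For a policy using at most $n$ samples and any event $A$ determined by its run,
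$$\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)\ge\tfrac12e^{-nh}.\tag{8}$$

Let $x$ attain $m_+(L/3)$. For small $\delta$ we have $x\ge3m_+(L/3)/L\ge1$ and $G[x,\infty)\ge e^{-L/3}$. So some $z=2^jx$, $j\ge0$, satisfies
$$G[z,2z)\ge2^{-j-1}e^{-L/3}\ge e^{-L/3}/(2z).$$
Since $G[z,\infty)=O(z^{-p})$ for every $p$, this forces $\log z=o(L)$. Also $z\to\infty$.

Choose $K$ so that, with probability at least $1/2$, all $|\mu_j|\le K$ and $\rho(P_1),\rho(P_2)\ge1/K$. Start from such an instance. For $i=1,2$, replace $P_i$ with $(1-w_i)P_i+w_i\langle y_i\rangle$, where $y_i\in[z,2z)$. Parametrize $w_i$ by the new mean $v_i=\mu_i+w_i(y_i-\mu_i)$. For large $z$ and $v_i\in[z/8,z/4]$,
$$\frac1{20}\le w_i\le\frac13,\qquad\frac1{3z}\le\frac{dw_i}{dv_i}\le\frac2z.$$

Let $q(v_1,v_2)$ be the probability of false selection on the resulting instance. Take
$$v_1\in[z/7,z/5],\qquad v_2\in[v_1-3\epsilon,\,v_1-2\epsilon].\tag{9}$$
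Every choice other than population 1 is false at $(v_1,v_2)$, while population 1 is a false choice at $(v_1,v_2+5\epsilon)$.

The corresponding weights $w_2,w_2'$ differ by at most $10\epsilon/z$. By data processing, the divergence between the two laws of population 2 is at most that between Bernoulli$(w_2)$ and Bernoulli$(w_2')$. That in turn is at most
$$\frac{(w_2-w_2')^2}{w_2'(1-w_2')}\le\frac{C_1}{z^2}$$
for a constant $C_1$. By (8),
$$q(v_1,v_2)+q(v_1,v_2+5\epsilon)\ge\tfrac12e^{-C_1n/z^2}.$$

The region (9) has area of order $z$ and is disjoint from its translate. Apply (2) in coordinates 1 and 2 and integrate over both regions. For some constants $c_1,c_2>0$,
$$\delta\ge c_1\,G[z,2z)^2\,z^{-1}e^{-C_1n/z^2}\ge c_2\,z^{-3}e^{-2L/3}e^{-C_1n/z^2}.$$
Therefore $C_1n\ge z^2(L/3-o(L))$. Since $z\ge3m_+(L/3)/L$, the result follows. $\square$

**Proof of Proposition 2.** Let $P^{(k)}$ be $P$ with atom $k$ removed and the rest normalized. The first fact above gives, for measurable $\psi\ge0$,
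$$\mathbb E\sum_k\psi(w_k,Y_k,P^{(k)})=\mathbb E\big[\psi(W,Y,P')/W\big].\tag{10}$$

*Lower bound.* Take a $\mathcal B(\epsilon,\delta)$ policy with $\mathbb E\tau<\infty$, and put $n=2\,\mathbb E\tau+2$. For some $i\in\{1,2\}$, the event $A=\{\tau\le n,\ J\ne i\}$ has probability at least $1/4$. Let $S$ be the set of instances with $\max_j\mu_j\le K$ and $(d\Pi'/d\Pi)(P_i)\ge1/K$. Choose $K\ge1$, independently of the policy, so that $S$ has probability at least $7/8$.

Call atom $k$ of $P_i$ *special* if
$$w_k\in[1/(2n),1/n],\qquad Y_k\ge2n(K+2\epsilon),$$
and replacing $P_i$ by $P_i^{(k)}$ gives an instance in $S$. A special atom contributes at least $K+2\epsilon$ to the mean. So there is at most one, and its presence makes $J\ne i$ a false selection. By (10) and the coupling in the proof of Theorem 1,
$$\delta\ge\mathbb E\Big[W^{-1};\ \tfrac1{2n}\le W\le\tfrac1n\Big]\,\big(2n(K+2\epsilon)\big)^{-\alpha}\Big(1-\frac1n\Big)^n\frac1{8K}\ge c\,n^{\sigma-\alpha}.$$
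This gives the lower bound on $\mathbb E\tau$.

*Upper bound.* Fix $s\in(2/\alpha,1/2)$. In round $j\ge0$, draw $n=2^jn_0$ fresh samples from each population. If none exceeds $u=n^s$, stop and select the largest average.

A round fails to stop with probability at most $d\,n^{1-s\alpha}$, and the next round costs $2dn$. Since $s\alpha>2$, we have $\mathbb E\tau=O(n_0)$.

Consider one round and one population. The average of the samples capped at $u$ is within $\epsilon/4$ of its conditional mean, except with probability $2\exp(-n^{1-2s}\epsilon^2/8)$. If the round stops, no atom above $u$ was sampled in it. The capping bias then lies between $0$ and
$$H=\sum_{k\text{ not sampled}}w_kY_k\mathbf 1\{Y_k>u\}.$$
So a false selection requires either that deviation or $H>\epsilon/2$, for some population.

Given the weights and the sampled indices, the $Y_k$ are still iid. Put $t=\epsilon/(2\alpha)$. By (10), the probability that some term of $H$ exceeds $t$ is at most
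$$t^{-\alpha}\,\mathbb E\sum_kw_k^\alpha(1-w_k)^n=t^{-\alpha}\,\mathbb E\big[W^{\alpha-1}(1-W)^n\big]=O(n^{\sigma-\alpha}).$$

Now replace each term exceeding $t$ by zero. The resulting terms are conditionally independent and lie in $[0,t]$. Their total conditional mean is at most $h=\int_u^\infty y\,G(dy)=O(1/n)$. By the Chernoff bound, their sum exceeds $\epsilon/2$ with probability at most $(2eh/\epsilon)^{\epsilon/(2t)}=O(n^{-\alpha})$.

Summing over rounds gives $\mathbb P(FS)=O(n_0^{\sigma-\alpha})$. It suffices to take $n_0=\lceil C\delta^{-1/(\alpha-\sigma)}\rceil$ for a large constant $C$. $\square$
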